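# Efficiency of prediction-based estimation for diffusion models with a single predictor function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one predictor function $f$, used with enough lags, can make prediction-based estimation of the drift of an ergodic diffusion efficient. The data are $n$ observations with spacing $\Delta_n$, where $\Delta_n\to0$ and $n\Delta_n\to\infty$. The answer depends on the smoothness of $f$ and changes at $3/2$ derivatives. Above this threshold, no number of lags gives efficiency unless one lag already does, which is impossible for three or more parameters. At the threshold there is an explicit increasing function, with derivative arbitrarily close to one, that is efficient in every model considered. The number of parameters is arbitrary, and the number of lags may tend to infinity arbitrarily slowly. The exact boundary is given by an integral test on the modulus of continuity of $f'$.

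**Keywords:** *Diffusion process, efficiency, Godambe information, high-frequency data, potential operator, prediction-based estimating function, Weierstrass function.*

## 1 Introduction

A prediction-based estimating function compares a transformation $f(X_t)$ of an observed process with its best linear prediction from earlier values. The statistician chooses the predictor function $f$ and the number $q$ of lags. Each lag supplies a new moment condition, and this remains so when $X$ is Markov, because $f(X)$ is rarely a linear autoregression. It is therefore natural to ask whether a single $f$ recovers all the information in the data as $q$ grows.

We answer this question for stationary solutions of
$$dX_t=a(X_t;\theta)\,dt+b(X_t)\,dB_t,\tag{1}$$
where $b$ is known and $\theta$ belongs to an open set $\Theta\subseteq\mathbb R^d$. The process is observed at the times $t_i=i\Delta_n$, $i=0,\dots,n$, and $q_n\ge1$ lags are used. Throughout,
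$$\Delta_n\to0,\qquad T_n=n\Delta_n\to\infty,\qquad q_n/n\to0.\tag{2}$$
We call $f$ efficient if the Godambe information of the optimally weighted estimating function is asymptotically equal to the Fisher information.

There are two main results. First, if $f'$ is Hölder continuous of order greater than $1/2$, then $f$ is efficient with $q_n$ lags only if it is efficient with one lag. If also $q_n\Delta_n\to0$, the additional lags contribute nothing in the limit. Second, there is one function $f$, with $f'$ Hölder continuous of order $1/2$, that is efficient whenever $q_n\to\infty$. It does not depend on $a$, $b$, $d$ or $\theta$. More precisely, among functions whose derivative has modulus of continuity $r^{1/2}\ell(r)$, such a universal predictor function exists if and only if $\int_0^1\ell(r)^4r^{-1}dr=\infty$.

Prediction-based estimating functions and their optimal weights are due to Sørensen (2000, 2011). The closest work is Jørgensen and Sørensen (2021), who develop the high-frequency theory for $q\le1$ and smooth $f$. They point out that optimal weights are available for larger predictor spaces, but do not study the resulting information. Sørensen (2024) gives efficiency conditions for approximate martingale estimating functions, a class that does not in general contain those considered here. The efficiency bound is established in Gobet (2002) and Kutoyants (2004).

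Earlier routes to efficiency through moment conditions either adapt the functions to the model (Conley et al. (1997), H. Sørensen (2001), Jacobsen (2001)) or use a complete family of functions (Carrasco et al. (2007)). To our knowledge, neither a universal predictor function nor an obstruction caused by smoothness has been described before. The exponent $3/2$ has a counterpart in the equivalence theory of Gaussian measures; see Shepp (1966), Cheridito (2001) and Remark 4.3.

Section 2 sets out the framework. Section 3 contains two results on quadratic functionals of the observations, from which the main theorems are derived in Section 4. Section 5 gives an efficient estimator and an example. The proofs are in Appendix A, and the moment expansions they use are in Appendix B.

## 2 Preliminaries

### 2.1 Notation

1. We write $\Delta,T,q$ for $\Delta_n,T_n,q_n$, assume $\Delta\le1/2$, and usually suppress $\theta$.
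2. The invariant law is $\mu=\mu_\theta$, with density $\nu_\theta$. We put $\bar g=g-\mu(g)$ and $\langle g,h\rangle=\mu(gh)$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a function under $\mu$, or of a random variable. Distances between random variables are taken in $L^2$.
3. $\mathcal C^k_p$ consists of the $C^k$ functions whose derivatives of order at most $k$ have polynomial growth. A *predictor function* is a non-constant $f\in\mathcal C^1_p$ that depends on neither $n$ nor $\theta$.
4. We set $Dg=bg'$ and $\mathcal Lg=ag'+\frac12b^2g''$.
5. Constants $C$ do not depend on $n$, $q$ or $\Delta$. They are uniform for $\theta$ in compact sets, except in Proposition 3.3 and Theorem 4.2, where $\theta$ is fixed.

### 2.2 Prediction-based estimating functions

Put $Y_i=\bar f(X_{t_i})$ and $Z_{i-1}=(1,f(X_{t_{i-1}}),\dots,f(X_{t_{i-q}}))^\top$. The error of the best linear prediction of $f(X_{t_i})$ from $Z_{i-1}$ is
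$$e_i=Y_i-\sum_{j=1}^q\breve a_jY_{i-j},$$
where the $\breve a_j$ solve the Yule–Walker equations
$$\gamma_k=\sum_{j=1}^q\breve a_j\gamma_{|k-j|},\qquad 1\le k\le q,\qquad \gamma_k=\mathbb E(Y_0Y_k).\tag{3}$$
A prediction-based estimating function has the form $A_n(\theta)H_n(\theta)$, where $H_n=\sum_{i=q}^nZ_{i-1}e_i$ and $A_n$ is a non-random $d\times(q+1)$ matrix. The optimal one in the sense of Godambe and Heyde (1987), and its information per unit of time, are
$$G_n^*=-\mathbb E(\partial_{\theta^\top}H_n)^\top\operatorname{Var}(H_n)^{-}H_n,\qquad J_n=T^{-1}\operatorname{Var}(G_n^*).$$
The superscript $-$ denotes the Moore–Penrose inverse. We write $\mathcal G_n$ for the linear span of the coordinates of $H_n$.

### 2.3 Probabilistic notions

The following standard facts hold under Condition 2.1 below.

The process is reversible, and its transition densities with respect to $\mu$ are continuous and positive (Itô and McKean (1965)). Its semigroup $(P_t)$ has a spectral gap $\lambda>0$, locally uniformly in $\theta$, by Muckenhoupt's criterion (Bakry et al. (2014), Section 4.5). Thus each $g\in L^2(\mu)$ has a spectral measure $\sigma_g$ on $[\lambda,\infty)$ with
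$$\langle\bar g,P_t\bar g\rangle=\int e^{-yt}\sigma_g(dy).$$
The Dirichlet form is $\frac12\|Dg\|_2^2=\int y\,\sigma_g(dy)$. Its domain contains $\mathcal C_p^1$ and has $C_c^\infty$ as a core. We write $\gamma(t)=\langle\bar f,P_t\bar f\rangle$, so that $\gamma_k=\gamma(k\Delta)$. Since $x^k\le k!(e^x-1)$,
$$s^k\|\mathcal L^kP_sg\|_2\le k!\,\|P_sg-g\|_2,\qquad k\ge1.\tag{4}$$

The derivative $\dot X_t$ of $X_t$ with respect to its starting point has moments of all orders, bounded uniformly in that point and locally uniformly in $t$ (Kunita (1990)). For $g\in\mathcal C_p^1$ we have $(P_tg)'(x)=\mathbb E_x[g'(X_t)\dot X_t]$ and
$$g(X_u)=P_{u-s}g(X_s)+\int_s^uDP_{u-t}g(X_t)\,dB_t.\tag{5}$$
The potential $Ug=\int_0^\infty P_t\bar g\,dt$ solves $\mathcal LUg=-\bar g$. For continuous $g\in L^2(\mu)$, Itô's formula gives
$$\int_0^T\bar g(X_t)\,dt=\int_0^TDUg(X_t)\,dB_t+Ug(X_0)-Ug(X_T).\tag{6}$$
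The variance of this variable is at most $CT\|g\|_2^2$.

Let $\|g\|_*=\sup\{|\langle g,\psi\rangle|:\psi\in C_c^\infty,\ \|\psi\|_2+\|D\psi\|_2\le1\}$. Then $|\mu(g)|\le\|g\|_*\le\|g\|_2$ and $\langle g,Ug\rangle\le C\|g\|_*^2$. Let $\mathcal I$ be a block of $n-q+1$ consecutive indices in $\{0,\dots,n\}$. Summing covariances and using $\coth(x/2)\le1+2/x$ gives
$$\operatorname{Var}\Big(\Delta\sum_{i\in\mathcal I}g(X_{t_i})\Big)\le CT\big(\|g\|_*^2+\Delta\|g\|_2^2\big).\tag{7}$$
If $\eta_i$ depends only on the path over $[t_{i-1},t_i]$, the spectral gap gives
$$\operatorname{Var}\Big(\sum_{i=1}^n\eta_i\Big)\le CT\Delta^{-2}\max_i\|\eta_i\|_2^2.\tag{8}$$
Hence, for continuous $g$ of polynomial growth and locally uniformly in $\theta$,
$$\operatorname{Var}\Big(\Delta\sum_{i\in\mathcal I}g(X_{t_i})-\int_0^Tg(X_t)\,dt\Big)=o(T).\tag{9}$$

### 2.4 Assumptions

The following condition and (2) are in force throughout.

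**Condition 2.1.** The state space is $\mathbb R$ and $X_0\sim\mu_\theta$. Moreover:

- $b$ is positive and $C^2$, and $b,1/b,b',b''$ are bounded.
- $a,\partial_xa,\partial_x^2a$ and $\partial_\theta a$ are jointly continuous.
- Uniformly for $\theta$ in each compact set, $\partial_xa$ and $\partial_x^2a$ are bounded, $\partial_\theta a$ has polynomial growth, and there is $c>0$ such that $\operatorname{sign}(x)a(x;\theta)\le-c$ for $|x|\ge1/c$.

In particular, $\nu_\theta\propto b^{-2}\exp\int_0^x2a/b^2$ has exponentially decaying tails. With $v=\partial_\theta a/b$, the score of the continuous record and the Fisher information per unit of time are
$$S_n=\partial_\theta\log\nu_\theta(X_0)+\int_0^Tv(X_t)\,dB_t,\qquad I=\mu(vv^\top).$$

**Lemma 2.2.** *The coordinates of $G_n^*$ are the orthogonal projections of those of $S_n$ onto $\mathcal G_n$. Consequently, the information loss satisfies*
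$$\mathcal E_n:=T^{-1}\operatorname{Var}(S_n-G_n^*)=I-J_n+O(T^{-1}).$$

We say that $f$ is *efficient* at $\theta$ if $J_n(\theta)\to I(\theta)$.

## 3 Quadratic functionals of discretized diffusions

By Lemma 2.2, efficiency means that the score can be approximated from $\mathcal G_n$. This section gives one tool for constructing such approximations and one for ruling them out.

Extend $X$ to negative times. Define the iterated forecasts by $\hat Y_m=Y_m$ for $m\le0$ and $\hat Y_m=\sum_j\breve a_j\hat Y_{m-j}$ for $m\ge1$. The point of the next lemma is that its bounds do not depend on $q$.

**Lemma 3.1.** *We have $\breve a_j\ge0$ and $\sum_j\breve a_je^{\lambda j\Delta}\le1$. For $m\ge1$,*
$$\|\hat Y_m\|_4\le Ce^{-\lambda m\Delta},\qquad\|\hat Y_m-\hat Y_{m-1}\|_4\le C\|P_\Delta f-f\|_2\,e^{-\lambda m\Delta/4}.$$

Write $\mathbf Y_i=(Y_i,\dots,Y_{i-q})$, and define $\hat{\mathbf Y}_m$ in the same way.

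**Proposition 3.2.** *Let $\Psi$ be a linear or quadratic form on $\mathbb R^{q+1}$ with $\mathbb E\Psi(\mathbf Y_i)=0$. Then*
$$\operatorname{dist}\Big(\sum_{i=q}^n\Psi(\mathbf Y_i),\ \mathcal G_n\Big)\le2\operatorname{Bd}(\Psi),\qquad\text{where }\operatorname{Bd}(\Psi)=\sum_{m\ge1}\|\Psi(\hat{\mathbf Y}_m)\|_2.$$

The integrand of the score depends only on the current state, whereas that of a quadratic functional also depends on the past. The next result measures this difference. Let $H_0^2$ be the Sobolev space of functions on $[0,\infty)$ with $h,h',h''$ square integrable and $h(0)=h'(0)=0$.

**Proposition 3.3.** *There is a constant $C$, depending only on the diffusion and $f$, with the following property. If*
$$Q=\sum_{i=0}^nc_iY_i+\sum_{0\le i\le j\le n}c_{ij}Y_iY_j\tag{10}$$
*and $S=g_0(X_0)+\int_0^Tg(X_t)\,dB_t$ with $g_0,g\in L^2(\mu)$, then for all $h\in H_0^2$,*
$$\Big|\sum_{i\le j}c_{ij}h(t_j-t_i)\Big|\le C\sqrt T\,\|h\|_{H^2}\,\|Q-S\|_2.$$

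## 4 Asymptotic theory

### 4.1 The information in the first lag

Define
$$K_f=-\frac{\|Df\|_2^2}{2\|\bar f\|_2^2},\qquad g_1=\bar f,\qquad g_2=(Df)^2+2K_f\bar f^2.$$
Both functions have mean zero. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal K=\operatorname{span}\{DUg_1,DUg_2\}$, and put
$$I_1=\mu\big(\Pi v\,(\Pi v)^\top\big).$$
This matrix has rank at most two. For $d=2$ it is the inverse of the asymptotic covariance in Theorem 4.5 of Jørgensen and Sørensen (2021), with their $f_2^*$ read as the centred function $f(\mathcal Lf+f_1^*)$. It is attainable with any number of lags.

**Lemma 4.1.** *For every predictor function and every $z\in\mathbb R^d$, $\liminf z^\top J_nz\ge z^\top I_1z$.*

### 4.2 What further lags can add

The contribution of the remaining lags is controlled by
$$\Lambda_n=\int_{\Delta_n}^{q_n\Delta_n}\varrho(s)^4\,ds,\qquad\varrho(s)=\frac{\|P_sf-f\|_2}{s}.$$

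**Theorem 4.2.** *Fix $\theta$ and a predictor function $f$.*

*(a) If $\Lambda_n\to0$, then $J_n\to I_1$.*

*(b) If $z^\top(I-I_1)z>0$, then $\liminf\,(1+\Lambda_n)\,z^\top\mathcal E_nz>0$.*

*In particular, suppose that $\int_0^1\varrho(s)^4ds<\infty$. Then, whatever the sequence $(q_n)$, $f$ is efficient if and only if $I_1=I$. Moreover, $J_n\to I_1$ whenever $q_n\Delta_n\to0$.*

For $f\in\mathcal C_p^2$ the function $\varrho$ is bounded, so the last two assertions apply.

**Remark 4.3.** We have $\varrho(s)^2=s^{-2}[\gamma(0)-2\gamma(s)+\gamma(2s)]$. By (4) and Hardy's inequality, $\int_0^1\varrho^4<\infty$ if and only if $\gamma''$ is square integrable on $(0,\infty)$. Square integrability of the second derivative of a covariance is also the central condition in Shepp (1966), and it produces the critical Hurst index $3/4$ in Cheridito (2001). The process $f(X)$ need not be Gaussian, and we do not use those results.

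### 4.3 A universal predictor function

Call $\ell:(0,1]\to(0,1]$ a *gauge* if $\ell(r)$ is non-decreasing and $r^{-1/4}\ell(r)$ is non-increasing. Let $\mathcal C_\ell^{3/2}$ be the class of differentiable functions $f$ for which there is a constant $C$ with
$$|f'(x)-f'(y)|\le C|x-y|^{1/2}\ell(|x-y|),\qquad0<|x-y|\le1.$$

Put $\xi_p=\frac14\sin p$ for $p\ge0$. Put $\tau_0=0$ and $\tau_p=3^{-p}$ for $p\ge1$. For a fixed $\epsilon\in(0,1/5)$, define $f_\ell$ by $f_\ell(0)=0$ and
$$f_\ell'(x)=1+\epsilon\sum_{j\ge1}2^{-j/2}\ell(2^{-j})\sum_{p\ge0}2^{-p}\cos\big((2^j+\xi_p)x+\tau_pj\big).\tag{11}$$
Then $|f_\ell'-1|\le5\epsilon$, so $f_\ell$ is strictly increasing.

**Theorem 4.4.** *The function $f_\ell$ belongs to $\mathcal C_\ell^{3/2}$. Suppose that either*

*(i) $\ell\equiv1$ and $q_n\to\infty$, or*

*(ii) $\int_0^1\ell(r)^4r^{-1}dr=\infty$ and $\liminf q_n\Delta_n>0$.*

*Then, in every model satisfying Condition 2.1, the predictor function $f_\ell$ gives $J_n(\theta)\to I(\theta)$ uniformly on compact subsets of $\Theta$.*

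The mechanism is as follows. Squared increments of $f_\ell(X)$ over a time $4^{-j}$ detect the oscillations of frequency about $2^j$. They measure the time average of the squared amplitude of these oscillations along the path, with signal-to-noise ratio of order $\ell(2^{-j})^2$. The errors at well separated scales are nearly uncorrelated, so they can be averaged away when $\sum_j\ell(2^{-j})^4=\infty$. The phases $\tau_pj$ allow a complete family of time averages to be extracted.

**Corollary 4.5.** *Let $\ell$ be a gauge, and fix any model and any $\theta$ with $\operatorname{rank}I(\theta)\ge3$.*

- *If $\liminf q_n\Delta_n>0$, then $\mathcal C_\ell^{3/2}$ contains an efficient predictor function if and only if*
$$\int_0^1\ell(r)^4\,\frac{dr}r=\infty.$$
*When the integral is finite, there is none for any sequence $(q_n)$.*
- *For $\ell\equiv1$, the class contains an efficient predictor function if and only if $q_n\to\infty$. Every predictor function in it satisfies $\liminf\,(1+\log q_n)\operatorname{tr}\mathcal E_n>0$.*

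For instance, the modulus $r^{1/2}\log^{-\beta}(e/r)$ permits efficiency exactly when $\beta\le1/4$.

## 5 An efficient estimator

The uniformity in Theorem 4.4 allows the optimal weights to be evaluated at a preliminary estimate. We use Le Cam's discretized one-step construction; see van der Vaart (1998), Section 5.7.

**Proposition 5.1.** *Let $f=f_\ell$, assume (i) or (ii), and suppose that $I(\theta_0)$ is non-singular at the true value $\theta_0$. Let $\tilde\theta_n$ be a $\sqrt T$-consistent estimator with values in $\Theta\cap T^{-1/2}\mathbb Z^d$. Then*
$$\hat\theta_n=\tilde\theta_n+\big[TJ_n(\tilde\theta_n)\big]^{-}G_n^*(\tilde\theta_n)$$
*satisfies $\sqrt T(\hat\theta_n-\theta_0)\to\mathcal N_d(0,I(\theta_0)^{-1})$ in distribution.*

By Corollary 4.5, the approach to the bound is in general at best logarithmic in $q_n$. The result therefore describes what the method can achieve in principle, and it is not a recommendation for moderate samples. Parameters in the diffusion coefficient are not treated here.

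**Example 5.2.** Consider $dX_t=-\theta\tanh(X_t)\,dt+dB_t$ with $\theta>0$, and take $f(x)=x$. Here $v=D\psi$ with $\psi=-\log\cosh$. If $v$ belonged to $\mathcal K$, the bounded non-zero function $\mathcal L\psi$ would be a linear combination of $g_1=x$ and $g_2=1-x^2/\mu(x^2)$. This is impossible, so $I_1<I$.

Linear prediction of the process itself is thus inefficient however many lags are used. Yet the perturbation (11) with $\ell\equiv1$ is efficient for every $\epsilon\in(0,1/5)$ as soon as $q_n\to\infty$.

## References

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Carrasco, M., Chernov, M., Florens, J.-P., and Ghysels, E. (2007). Efficient estimation of general dynamic models with a continuum of moment conditions. *Journal of Econometrics*, **140**, 529–573.

Cheridito, P. (2001). Mixed fractional Brownian motion. *Bernoulli*, **7**, 913–934.

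Conley, T., Hansen, L., Luttmer, E., and Scheinkman, J. (1997). Short-term interest rates as subordinated diffusions. *Review of Financial Studies*, **10**, 525–577.

Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. *Ann. Inst. H. Poincaré Probab. Statist.*, **38**, 711–737.

Godambe, V. and Heyde, C. (1987). Quasi-likelihood and optimal estimation. *International Statistical Review*, **55**, 231–244.

Gordin, M. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.*, **10**, 1174–1176.

Inoue, A. (2000). Asymptotics for the partial autocorrelation function of a stationary process. *Journal d'Analyse Mathématique*, **81**, 65–109.

Itô, K. and McKean, H. (1965). *Diffusion Processes and their Sample Paths*. Springer.

Jacobsen, M. (2001). Discretely observed diffusions: classes of estimating functions and small $\Delta$-optimality. *Scandinavian Journal of Statistics*, **28**, 123–149.

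Jørgensen, E. S. and Sørensen, M. (2021). Prediction-based estimation for diffusion models with high-frequency data. *Japanese Journal of Statistics and Data Science*, **4**, 483–511. Numbering refers to arXiv:2007.12441.

Kaluza, T. (1928). Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift*, **28**, 161–170.

Kunita, H. (1990). *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press.

Kutoyants, Y. (2004). *Statistical Inference for Ergodic Diffusion Processes*. Springer.

Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, **157–158**, 249–271.

Phillips, P. and Solo, V. (1992). Asymptotics for linear processes. *Annals of Statistics*, **20**, 971–1001.

Shepp, L. (1966). Radon–Nikodym derivatives of Gaussian measures. *Annals of Mathematical Statistics*, **37**, 321–354.

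Sørensen, H. (2001). Discretely observed diffusions: approximation of the continuous-time score function. *Scandinavian Journal of Statistics*, **28**, 113–121.

Sørensen, M. (2000). Prediction-based estimating functions. *Econometrics Journal*, **3**, 123–147.

Sørensen, M. (2011). Prediction-based estimating functions: review and new developments. *Brazilian Journal of Probability and Statistics*, **25**, 362–391.

Sørensen, M. (2024). Efficient estimation for ergodic diffusion processes sampled at high frequency. arXiv:2401.04689.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Appendix A: Proofs

**Proof of Lemma 2.2.** Let $F$ be $f(X_s)$ or $f(X_s)f(X_t)$, with $s\le t\le T$. By (5), $F=F_0(X_0)+\int_0^T\zeta_u\,dB_u$, where $F_0$ has polynomial growth and $\zeta_u$ is a polynomially bounded function of $(X_{s\wedge u},X_u)$. Write $dB_u=[dX_u-a(X_u;\theta)du]/b(X_u)$. The identity then holds also under the equivalent law $\mathbb P_{\theta'}$, so
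$$\mathbb E_{\theta'}F=\mu_{\theta'}(F_0)+\int_0^T\mathbb E_{\theta'}\Big[\zeta_u\frac{a(X_u;\theta')-a(X_u;\theta)}{b(X_u)}\Big]du.$$
As $\theta'\to\theta$, the laws on $[0,T]$ converge in total variation by Girsanov's theorem, and all moments remain bounded. Hence $\partial_\theta\mathbb E_\theta F=\mathbb E_\theta(FS_n)$. Differentiating $\mathbb E_\theta H_n(\theta)=0$ now gives $-\mathbb E(\partial_{\theta^\top}H_n)=\mathbb E(H_nS_n^\top)$, which is the projection property. Finally, $\operatorname{Var}S_n=TI+O(1)$. ∎

**Proof of Lemma 3.1.** Positivity of prediction coefficients for completely monotone covariances is a known phenomenon; compare Inoue (2000). We give a direct argument. We have
$$\sum_{k\in\mathbb Z}\gamma_{|k|}e^{\mathrm ik\omega}=\sum_{m\ge0}\beta_m\cos^m\omega,\qquad\beta_m=\int\frac{\tanh(y\Delta)}{\cosh^m(y\Delta)}\,\sigma_f(dy).$$
The sequence $(\beta_m)$ is positive and log-convex. For such a sequence, the theorem of Kaluza (1928) states that $\beta_0/\sum_m\beta_mz^m=1-\sum_{m\ge1}c_mz^m$ with all $c_m\ge0$. Since $(\beta_m)$ is summable, $\sum c_m<1$. In particular the spectral density is positive, so (3) has a unique solution.

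Consider the random walk that, with probability $c_m$, makes a jump distributed as $m$ simple random walk steps, and is killed with probability $1-\sum c_m$. By the two expansions, its Green function is $\gamma_{|j-k|}/\beta_0$. Start it at $0$. By the strong Markov property, the probabilities of first entering $\{1,\dots,q\}$ at $j$ solve (3). Thus $\breve a_j\ge0$.

Equation (3) with $k=q$, together with $\gamma_{q-j}\ge e^{\lambda j\Delta}\gamma_q$, gives $\sum\breve a_je^{\lambda j\Delta}\le1$. Induction now yields the following principle.

($*$) If $x_m=\sum_j\breve a_jx_{m-j}$ for $m\ge1$ and $\|x_m\|_4\le c$ for $m\le0$, then $\|x_m\|_4\le ce^{-\lambda m\Delta}$ for $m\ge1$.

This proves the bound on $\hat Y_m$.

Next let $1\le k\le q$. We can write $\hat Y_k=\sum_{j\ge0}w_jY_{-j}$ with $w_j\ge0$ and $\sum w_j\le1$. Induction in (3) gives $\mathbb E(\hat Y_kY_0)=\gamma_k$. Therefore
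$$\sum_jw_j(\gamma_0-\gamma_j)+\Big(1-\sum_jw_j\Big)\gamma_0=\gamma_0-\gamma_k\le Ck\Delta.$$
Since $\|Y_{-j}-Y_0\|_4^2\le C\min(1,j\Delta)\le C(\gamma_0-\gamma_j)$, the inequalities of Minkowski and Jensen give $\|\hat Y_k-Y_0\|_4\le C\sqrt{k\Delta}$. We may thus apply ($*$) to $x_m=\hat Y_{m+k}-\hat Y_m$ and obtain
$$\|\hat Y_{m+k}-\hat Y_m\|_4\le C\sqrt{k\Delta}\,e^{-\lambda m\Delta/4},\qquad m\in\mathbb Z.\tag{12}$$

Equation (3) with $k=1$ gives $1-\sum\breve a_j\le1-\gamma_1/\gamma_0\le C\Delta$. As $xe^{x/2}\le e^x-1$, it follows that
$$\sum_j\breve a_j\,j\Delta\,e^{\lambda j\Delta/2}\le\lambda^{-1}\sum_j\breve a_j(e^{\lambda j\Delta}-1)\le C\Delta.$$
If $q\ge2$, subtracting the first two equations in (3) gives $\gamma_1-\gamma_2\le\breve a_1(\gamma_0-\gamma_1)$. Hence
$$\sum_{j\ge2}\breve a_j\le\frac{\gamma_0-2\gamma_1+\gamma_2}{\gamma_0-\gamma_1}\le\frac C\Delta\|P_\Delta f-f\|_2^2.$$
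Finally,
$$\hat Y_m-\hat Y_{m-1}=\sum_{j\ge2}\breve a_j(\hat Y_{m-j}-\hat Y_{m-1})-\Big(1-\sum_j\breve a_j\Big)\hat Y_{m-1}.$$
By (12), the Cauchy–Schwarz inequality and the two preceding bounds, the $L^4$ norm of this variable is at most $C(\|P_\Delta f-f\|_2+\Delta)e^{-\lambda m\Delta/4}$. The spectral gap gives $\Delta\le C\|P_\Delta f-f\|_2$. ∎

**Proof of Proposition 3.2.** We use a decomposition in the manner of Gordin (1969) and Phillips and Solo (1992), with linear forecasts in place of conditional expectations. Let $\hat Y_m^{(i)}$ be the forecasts made at time $i$. Let $(u_k)$ solve the forecast recursion for $k\ge1$, with $u_0=1$ and $u_k=0$ for $k<0$. Then
$$\hat Y_m^{(i)}=\hat Y_m^{(i-1)}+u_{m-i}e_i.$$
Put $R_i=\sum_{m>i}\Psi(\hat{\mathbf Y}_m^{(i)})$. All series converge by ($*$), and $\|R_i\|_2\le\operatorname{Bd}(\Psi)$. For quadratic $\Psi$,
$$\Psi(\mathbf Y_i)+R_i-R_{i-1}=\sum_{m\ge i}\big[\Psi(\hat{\mathbf Y}_m^{(i)})-\Psi(\hat{\mathbf Y}_m^{(i-1)})\big]=\pi_{i-1}e_i+ce_i^2.$$
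Here $c$ is a constant, and $\pi_{i-1}$ is a linear combination of $Y_{i-1},\dots,Y_{i-q}$ whose coefficients do not depend on $i$. Taking expectations shows that $c=0$. For linear $\Psi$, the right side is a constant multiple of $e_i$. Summing over $i$ proves the claim in both cases. ∎

**Proof of Proposition 3.3.** We apply (5) in both directions of time, a device familiar from Lyons and Zheng (1988). Put $F_u=DP_uf$ and $s_{ij}=t_j-t_i$. By (5), $Q-S=\mathbb E(Q-S\mid X_0)+\int_0^T\zeta_t\,dB_t$, where
$$\zeta_t=\sum_{t_i<t<t_j}c_{ij}Y_iF_{t_j-t}(X_t)+\text{a function of }(t,X_t).$$
Given $X_t$, the reversed path $(X_{t-r})_r$ is the same diffusion started at $X_t$. Applying (5) to it gives
$$\mathbb E\operatorname{Var}(\zeta_t\mid X_t)=\int_0^t\mathbb E\,\Phi_{t,r}(X_0,X_r)^2\,dr,$$
where
$$\Phi_{t,r}(x,y)=\sum_{t_i+r<t<t_j}c_{ij}F_{t-r-t_i}(x)F_{t_j-t}(y).$$
Define
$$\Phi_r(x,y)=\int_0^T\Phi_{t,r}(x,y)\,dt=\sum_{i\le j}c_{ij}\int_0^{(s_{ij}-r)_+}F_u(x)F_{s_{ij}-r-u}(y)\,du.$$
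The Cauchy–Schwarz inequality in $t$ yields
$$\int_0^\infty\mathbb E\,\Phi_r(X_0,X_r)^2\,dr\le T\|Q-S\|_2^2.\tag{13}$$
By a fixed smooth partition of unity, it suffices to treat $h$ supported in $[0,2]$ and $h$ supported in $[1,\infty)$.

*Support in $[0,2]$.* Let $\alpha(s)=-2\gamma'(s)=\int2ye^{-ys}\sigma_f(dy)$ and $W_r=b(X_0)\dot X_r/b(X_r)$. Then $\mathbb E[W_rDg(X_r)\mid X_0]=DP_rg(X_0)$, so
$$\mathbb E[W_rF_u(X_0)F_w(X_r)]=\langle DP_uf,DP_{r+w}f\rangle=\alpha(u+r+w).$$
It follows that $\mathbb E[W_r\Phi_r(X_0,X_r)]=\sum c_{ij}(s_{ij}-r)_+\alpha(s_{ij})$.

On $(0,2]$ the functions $1/\alpha$, $s\alpha'$ and $s^2\alpha''$ are bounded, because $\alpha(0)=\|Df\|_2^2<\infty$. Thus $\varphi=(h/\alpha)''$ satisfies $|\varphi|\le C(|h''|+|h'|/s+|h|/s^2)$. Hardy's inequality gives $\|\varphi\|_{L^2}\le C\|h\|_{H^2}$. Since $h(s)=\alpha(s)\int_0^2(s-r)_+\varphi(r)\,dr$, we have
$$\sum c_{ij}h(s_{ij})=\int_0^2\varphi(r)\,\mathbb E[W_r\Phi_r(X_0,X_r)]\,dr.$$
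The claim follows from (13) and $\sup_{r\le2}\|W_r\|_2<\infty$.

*Support in $[1,\infty)$.* For $w\in L^2(\mu)$, let $k_w(u)=\langle w,F_u\rangle1_{\{u\ge0\}}$. On $\operatorname{Re}z\ge0$, its Laplace transform satisfies
$$|\hat k_w(z)|\le\|w\|_2\,\|D(z-\mathcal L)^{-1}\bar f\|_2\le\frac{C\|w\|_2}{1+|z|}.$$
For $w=Df$ the transform is $\int2y(z+y)^{-1}\sigma_f(dy)$. For each $z$ the integrand stays in one quadrant, so the modulus of the integral is at least $c/(1+|z|)$ with $c>0$. Approximating $Df$, we can therefore fix a continuous $w$, supported in a compact interval $K$, such that $[(1+z)\hat k_w(z)]^{-1}$ is bounded on the half-plane.

The function $e^z(1+z)^2\hat h(z)$ belongs to the Hardy space of the half-plane. Hence so does $e^z\hat h/\hat k_w^2$. By the Paley–Wiener theorem, $h=\varphi*k_w*k_w$ for some $\varphi$ supported in $[1,\infty)$ with $\|\varphi\|_{L^2}\le C\|h\|_{H^2}$. Consequently,
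$$\sum c_{ij}h(s_{ij})=\int_1^\infty\varphi(r)\iint w(x)w(y)\Phi_r(x,y)\,\mu(dx)\mu(dy)\,dr.$$
Let $p_r$ be the transition density with respect to $\mu$, and let $c_K=\min_{K\times K}p_{1/2}>0$. For $x,y\in K$ and $r\ge1$,
$$p_r(x,y)\ge c_K^2\langle1_K,P_{r-1}1_K\rangle\ge c_K^2\mu(K)^2.$$
The inner double integral is thus bounded by $C\|\Phi_r(X_0,X_r)\|_2$, and (13) completes the proof. ∎

**Proof of Lemma 4.1.** Let $K_n=(\gamma_1-\gamma_0)/(\Delta\gamma_0)$, so that $K_n\to K_f$. The forms
$$\Delta Y_i\qquad\text{and}\qquad(Y_i-Y_{i-1})^2+2K_n\Delta Y_i^2$$
have mean zero. They have bounded $\operatorname{Bd}$ by Lemma 3.1, since $\|P_\Delta f-f\|_2^2\le C\Delta$.

As $f\in\mathcal C_p^1$, the variable $(Y_i-Y_{i-1})^2$ differs from $Df(X_{t_{i-1}})^2(B_{t_i}-B_{t_{i-1}})^2$ by $o(\Delta)$ in $L^2$. Replacing the squared Brownian increments by $\Delta$ changes the sum by a martingale of variance $O(T\Delta)$. By (6)–(9), the sums of the two forms therefore equal $\int_0^TDUg_k(X_t)\,dB_t+o(\sqrt T)$ in $L^2$, for $k=1,2$.

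By Proposition 3.2, $\int_0^Tz^\top\Pi v(X_t)\,dB_t$ is within $o(\sqrt T)$ of $\mathcal G_n$. Lemma 2.2 then gives $\limsup z^\top\mathcal E_nz\le z^\top(I-I_1)z$. ∎

**Proof of Theorem 4.2.** Let $\mathcal T=\{\psi:\psi'\in C_c^\infty,\ \mu(\psi)=0\}$. The space $D\mathcal T$ is dense in $L^2(\mu)$, and $\langle D\psi,DUg_k\rangle=2\langle\psi,g_k\rangle$.

*Step 1: test variables.* For $\psi\in\mathcal T$, put
$$N_{[s,t]}=\psi(X_s)+\psi(X_t)-\int_s^t\mathcal L\psi(X_u)\,du,$$
$$N_\psi=N_{[0,T]}=2\psi(X_0)+\int_0^TD\psi(X_t)\,dB_t.$$
By the Markov property and reversibility, the conditional expectation of $N_\psi$ given the path on $[s,t]$ is $N_{[s,t]}$.

Every $G\in\mathcal G_n$ has the form (10), with $c_{ij}=0$ for $j-i>q$ and $\sum c_{ij}\gamma(s_{ij})=\mathbb EG=0$. Hence
$$\mathbb E(N_\psi G)=2\langle\psi,g_1\rangle\sum c_i+\sum c_{ij}R_\psi(s_{ij}),\tag{14}$$
where
$$R_\psi(u)=2\langle\psi\bar f,P_u\bar f\rangle-u\,m(u)-\frac{2\mu(\psi\bar f^2)}{\gamma(0)}\gamma(u),$$
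$$m(u)=\int_0^1\langle\mathcal L\psi,P_{ut}\bar f\,P_{u(1-t)}\bar f\rangle\,dt.$$
We have $R_\psi(0)=0$. As $u\to0$,
$$\frac{R_\psi(u)}u\to-\langle D(\psi\bar f),Df\rangle+\langle D\psi,\bar fDf\rangle-2K_f\mu(\psi\bar f^2)=-\langle\psi,g_2\rangle.\tag{15}$$

*Step 2: regularity of $R_\psi$.* We claim that, with $C$ depending on $\psi$,
$$|R_\psi''(u)|\le C\varrho(u)^2\quad(0<u\le1),\qquad|R_\psi(2\Delta)-2R_\psi(\Delta)|\le C\Delta^2\varrho(\Delta)^2.\tag{16}$$
By the spectral representation, $\varrho(s)$ is positive and decreasing, while $s\varrho(s)$ is increasing.

For centred $g$ in the domain of $\mathcal L$, the product rule and the spectral gap give $\|\mathcal L(\psi g)\|_2\le C\|\mathcal Lg\|_2$. Splitting $\bar f=P_s\bar f+(\bar f-P_s\bar f)$ and using (4), we get $\|(P_s-1)(\psi\bar f)\|_2\le Cs\varrho(s)$. The second derivative of $\langle\psi\bar f,P_u\bar f\rangle$ and its second difference at zero are
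$$\langle\mathcal LP_{u/2}(\psi\bar f),\mathcal LP_{u/2}f\rangle\qquad\text{and}\qquad\langle(P_\Delta-1)(\psi\bar f),(P_\Delta-1)f\rangle.$$
They therefore obey the bounds in (16). The same argument applies to $\gamma$.

For the remaining term, (4) gives $\|\partial_u^kP_{ut}f\|_2\le k!\,u^{1-k}\varrho(u)$ for $k=1,2$ and $t\le1$. Since $\mathcal L\psi$ is bounded, $|m'|\le C\varrho$ and $|m''|\le C(\varrho/u+\varrho^2)$. As $\varrho\ge\varrho(1)>0$ on $(0,1]$, this proves (16).

For $u\ge1$ and $0\le k\le2$, the spectral gap gives $\|\partial_u^kP_{ut}\bar f\|_2\le Ce^{-\lambda ut/2}$. Hence $R_\psi$, $R_\psi'$ and $R_\psi''$ decay exponentially.

*Step 3: removing the first lag.* The functions $g_1,g_2$ are linearly independent. Otherwise $(Df)^2=c\bar f+2|K_f|\bar f^2$ for some $c$. The range of $\bar f$ contains a neighbourhood of zero, which forces $c=0$. Then $|f'|\le C|\bar f|$, and Gronwall's inequality, started at a zero of $\bar f$, gives the contradiction $\bar f\equiv0$.

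We can thus choose $\psi^\circ\in\mathcal T$ with $\langle\psi^\circ,g_1\rangle=0$ and $\langle\psi^\circ,g_2\rangle=1$. Fix $\psi\in\mathcal T$ with $D\psi\perp\mathcal K$, and for large $n$ put
$$\psi_n=\psi-r_n\psi^\circ,\qquad r_n=R_\psi(\Delta)/R_{\psi^\circ}(\Delta).$$
By (15), $r_n\to0$. The function $R=R_{\psi_n}$ vanishes at $0$ and $\Delta$, and it satisfies the bounds of Step 2 uniformly in $n$. By (16) and the mean value theorem, $|R|+\Delta|R'|\le C\Delta^2\varrho(\Delta)^2$ on $[\Delta,2\Delta]$.

Let $\eta$ be smooth, with $\eta=0$ on $[0,1]$ and $\eta=1$ on $[2,\infty)$. The function $h(u)=\eta(u/\Delta)R(u)$ agrees with $R$ at all multiples of $\Delta$. On $(0,1]$ it satisfies
$$|h''(u)|\le C\varrho(u)^21_{\{u>\Delta\}}.$$
If $q\Delta>1$, then $\Lambda_n\ge\int_{1/2}^1\varrho^4$, so $\|h\|_{H^2}^2\le C\Lambda_n$. If $q\Delta\le1$, replace $h$ beyond $q\Delta$ by its tangent line at that point, and multiply by $1-\eta$. This leaves $h$ unchanged on $[0,q\Delta]$ and again gives $\|h\|_{H^2}^2\le C\Lambda_n$.

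*Step 4: conclusion.* Take $S=z^\top S_n$ and $G=z^\top G_n^*$. By (14) and Proposition 3.3,
$$|\mathbb E(N_{\psi_n}G)|\le C_\psi\sqrt{T\Lambda_n}\,\|S-G\|_2.$$
Also, $T^{-1}\mathbb E(N_{\psi_n}S)\to\langle D\psi,z^\top v\rangle$ and $T^{-1}\|N_{\psi_n}\|_2^2\to\|D\psi\|_2^2$. Writing $S=(S-G)+G$, we obtain
$$\langle D\psi,z^\top v\rangle+o(1)\le\big(\|D\psi\|_2+o(1)+C_\psi\Lambda_n^{1/2}\big)\,(z^\top\mathcal E_nz)^{1/2}.$$
Since $\mathcal K$ is finite-dimensional, the admissible $D\psi$ are dense in $\mathcal K^\perp$. The component of $z^\top v$ in $\mathcal K^\perp$ has squared norm $z^\top(I-I_1)z$. This proves (b).

If $\Lambda_n\to0$, taking the supremum over $\psi$ gives $\liminf z^\top\mathcal E_nz\ge z^\top(I-I_1)z$, and Lemma 4.1 yields (a). The final assertions follow from (a), (b) and Lemma 4.1, because $\varrho(s)\le\|\bar f\|_2/s$. ∎

**Proof of Theorem 4.4.** For $|x-y|=r\le1$,
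$$|f_\ell'(x)-f_\ell'(y)|\le C\sum_j2^{-j/2}\ell(2^{-j})\min(1,2^jr)\le Cr^{1/2}\ell(r),$$
because $\ell(2^{-j})\le\ell(r)\max\{1,(2^jr)^{-1/4}\}$. Thus $f=f_\ell\in\mathcal C_\ell^{3/2}$.

Write $\Delta_n=\varsigma_n^24^{-k_n}$, with $k_n$ an integer and $\varsigma_n\in[1,2)$. By a subsequence argument, it suffices to prove $\mathcal E_n(\theta_n)\to0$ when $\theta_n\to\theta_0\in\Theta$ and $\varsigma_n\to\varsigma$. Unless otherwise indicated, we work under $\theta_n$. Put
$$\beta_j=\ell(2^{-j})^2,\qquad\phi_j(x)=\sum_{p\ge0}2^{-p}e^{\mathrm i(\xi_px+\tau_pj)},\qquad\kappa(y)=\frac{(1-e^{-y^2/2})^2}{y^3},$$
with $\beta_j=0$ for $j\le0$. Note that $0<\kappa(y)\le\min(y,y^{-3})$ for $y>0$.

*Step 1: the signal at one scale.* Let $\Gamma_s(x)=s^{-1}\mathbb E_x(f(X_s)-f(x))^2$. We show that for $s\le1/2$,
$$s^{-1/2}(\Gamma_s-\Gamma_{2s})=\Sigma_s+r_s,\qquad\|r_s\|_*\le Cs^{1/4},\qquad\|r_s\|_2\le Cs^{-1/4},\tag{17}$$
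where
$$\Sigma_s=\frac{\epsilon^2}2\,b^3\sum_{j\ge1}\beta_j|\phi_j|^2\kappa(2^j\sqrt s\,b).$$
The functions $\Sigma_s$ are uniformly bounded, so the $L^2$ bound follows from (23). For the other bound, (23) allows us to replace $\Gamma_s$ by its Euler approximation $\tilde\Gamma_s$.

Expand (11) as $f'=\sum_\omega c_\omega e^{\mathrm i\omega x}$. Assign level $j$ to the frequencies $\pm(2^j+\xi_p)$, and level $0$ to the constant term. The coefficients of level $j$ have total mass at most $C2^{-j/2}$. For standard normal $Z$, let
$$h_0(y)=\mathbb E(Z^2e^{\mathrm iyZ})=(1-y^2)e^{-y^2/2},\qquad h_1(y)=h_0(y)-h_0(\sqrt2y).$$
From $f(x+y)-f(x)=y\int_0^1f'(x+ty)\,dt$ we obtain
$$(\tilde\Gamma_s-\tilde\Gamma_{2s})(x)=\sum_{\omega,\omega'}c_\omega\overline{c_{\omega'}}\,e^{\mathrm i(\omega-\omega')x}A_{\omega\omega'}(x),$$
$$A_{\omega\omega'}=b^2\int_0^1\!\!\int_0^1h_1\big(\sqrt s\,b\,(t\omega-t'\omega')\big)\,dt\,dt'.$$
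Here $A_{00}=0$. Since $|h_1(y)|+|yh_1'(y)|\le C\min(1,y^2)$, both $A_{\omega\omega'}$ and its derivative are bounded by $C\min(1,4^js)$, where $j$ is the larger of the two levels.

Suppose first that $\omega,\omega'$ differ in level or sign. Then $|\omega-\omega'|\ge2^{j-2}$. Since $(\log\nu_\theta)'\in L^2(\mu)$, integration by parts gives
$$\|e^{\mathrm i(\omega-\omega')x}A_{\omega\omega'}\|_*\le C2^{-j}\min(1,4^js).$$
These terms contribute at most $C\sum_j2^{-3j/2}\min(1,4^js)\le Cs^{3/4}$.

Suppose next that $\omega,\omega'$ have the same level $j$ and the same sign. Replace both by $\pm2^j$ inside $A_{\omega\omega'}$. As $|h_1'(y)|\le C\min(1,|y|)$, the total error is uniformly at most $C\sqrt s\sum_j2^{-j}\min(1,2^j\sqrt s)\le Cs^{3/4}$. Finally,
$$\int_0^1\!\!\int_0^1h_0(y(t-t'))\,dt\,dt'=\frac{\mathbb E|e^{\mathrm iyZ}-1|^2}{y^2}=\frac{2(1-e^{-y^2/2})}{y^2},$$
so the corresponding integral of $h_1$ equals $y\kappa(y)$. The modified terms therefore sum to $\sqrt s\,\Sigma_s$. This proves (17).

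*Step 2: the noise.* For a multiple $s\le1$ of $\Delta$ and a block $\mathcal I$ as in (7) with $t_i+s\le T$ for all $i\in\mathcal I$, write
$$V_s:=\frac\Delta s\sum_{i\in\mathcal I}\big(f(X_{t_i+s})-f(X_{t_i})\big)^2=\Delta\sum_{i\in\mathcal I}\Gamma_s(X_{t_i})+M_s.$$
By (5), $M_s$ is a stochastic integral. Its integrand at time $t$ is $\Delta/s$ times a sum of at most $s/\Delta$ terms
$$\big[DP_w(f^2)-2P_uf\,DP_wf\big](X_t)-2\big[f(X_{t-u})-P_uf(X_t)\big]DP_wf(X_t),$$
where $u=t-t_i\in(0,s)$ and $w=s-u$.

The first bracket has $L^2$ norm at most $Cs^{3/4}$ by (22). Given $X_t$, apply (5) to the reversed path. This represents the second bracket as a stochastic integral over $[0,u]$ with bounded integrand. It is therefore conditionally centred, and two such brackets have conditional covariance bounded by $C\min(u,u')$. Since $DP_wf$ is bounded,
$$|\mathbb E(M_sM_{s'})|\le CT\big(\min(s,s')+(ss')^{3/4}\big).\tag{18}$$

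*Step 3: averaging over scales.* Let $s_k=\varsigma_n^24^{-k}$, which is a multiple of $\Delta$ for $k\le k_n$. Fix $m\ge1$ and choose $m$ consecutive scales as follows.

- In case (i), take $\mathcal N=\{k_n-m+1,\dots,k_n\}$.
- In case (ii), take $\mathcal N=\{k^*+1,\dots,k^*+m\}$, where $k^*\ge1$ is fixed and $2\cdot4^{-k^*}<\liminf q_n\Delta_n$.

In both cases $\Xi_m=\sum_{k\in\mathcal N}\beta_k^2$ does not depend on $n$, and $\Xi_m\to\infty$ as $m\to\infty$. For large $n$, the largest lag $q'=2\max_{k\in\mathcal N}s_k/\Delta$ is at most $q$. Take $\mathcal I=\{q-q',\dots,n-q'\}$. For a fixed $p\ge1$, define
$$W_n=\sum_{k\in\mathcal N}d_ks_k^{-1/2}(V_{s_k}-V_{2s_k}),\qquad d_k=\frac{\beta_ke^{-\mathrm i\tau_pk}}{\Xi_m}.$$
Then $W_n=\sum_{i=q}^n\Psi_n(\mathbf Y_i)$ for a complex quadratic form $\Psi_n$ in $Y_i,\dots,Y_{i-q'}$.

For fixed $m$, $\operatorname{Bd}(\Psi_n)$ is bounded in $n$. In case (i), $q'$ is constant and the coefficients are $O(\Delta^{-1/2})$. Lemmas 3.1 and B.1 give
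$$\operatorname{Bd}(\Psi_n)\le C_m\Delta^{-1/2}\sum_{j>-q'}\|\hat Y_j-\hat Y_{j-1}\|_4^2\le C_m\Delta^{-1/2}(\Delta+\Delta^{1/2}).$$
In case (ii), the $s_k$ are bounded below and $q'\Delta\le1$. Hence $\operatorname{Bd}(\Psi_n)\le C_m\Delta\sum_{j>-q'}\|\hat Y_j\|_4^2\le C_m$.

Let $g_{n,m}=\sum_kd_k\Sigma_{s_k}$ and $E_n=W_n-\Delta\sum_{\mathcal I}g_{n,m}(X_{t_i})$. By (18), the martingale terms in $E_n$ have variance at most $CT\sum_{k,l}|d_kd_l|2^{-|k-l|/2}$. By (7), (17) and $\Delta\le s_k$, the terms involving $r_{s_k}$ have standard deviation at most $C\sqrt T\sum_k|d_k|s_k^{1/4}$ and mean bounded by $CT\sum_k|d_k|s_k^{1/4}$. Since $\sum|d_k|^2=1/\Xi_m$,
$$T^{-1}\operatorname{Var}E_n+|T^{-1}\mathbb EE_n|^2\le C/\Xi_m,\tag{19}$$
with $C$ independent of $m$.

To identify $g_{n,m}$, write
$$g_{n,m}=\frac{\epsilon^2}2b^3\sum_{l\in\mathbb Z}\kappa(2^l\varsigma_nb)\,\frac1{\Xi_m}\sum_{k\in\mathcal N}\beta_k\beta_{k+l}|\phi_{k+l}|^2e^{-\mathrm i\tau_pk}.$$
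Monotonicity gives $\sum_k|\beta_{k+l}-\beta_k|\le2|l|$. Replacing $\beta_{k+l}$ by $\beta_k$ therefore changes $g_{n,m}$ uniformly by $O(1/\Xi_m)$.

Now expand $|\phi_{k+l}|^2$ as an absolutely convergent double series in $(p',p'')$. Summation by parts bounds $|\sum_{k\in\mathcal N}\beta_k^2e^{\mathrm i\tau k}|$ by $2/|1-e^{\mathrm i\tau}|$. Moreover, $\tau=\tau_{p'}-\tau_{p''}-\tau_p$ lies in $(-1,1)$ and vanishes only for $(p',p'')=(p,0)$. By dominated convergence,
$$\lim_{m\to\infty}\limsup_{n\to\infty}\,\sup_x\big|g_{n,m}(x)-\epsilon^22^{-p-1}e^{\mathrm i\xi_px}w_{\tau_p}(x)\big|=0,\tag{20}$$
where $w_\tau=b^3\sum_{l\in\mathbb Z}\kappa(2^l\varsigma b)e^{\mathrm i\tau l}$.

*Step 4: completeness.* Let $\mathcal A$ be the set of bounded continuous $g:\mathbb R\to\mathbb C$ with the following property. For every $\delta>0$ there are quadratic forms $\Psi_n$, with $\operatorname{Bd}(\Psi_n)$ bounded, such that $W_n=\sum_{i=q}^n\Psi_n(\mathbf Y_i)$ satisfies
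$$\limsup_n\Big\{T^{-1}\operatorname{Var}\Big(W_n-\int_0^Tg(X_t)\,dt\Big)+\big|T^{-1}\mathbb EW_n-\mu_{\theta_0}(g)\big|^2\Big\}\le\delta^2.\tag{21}$$
This is a linear space. Among bounded continuous functions it is closed under $L^2(\mu_{\theta_0})$ limits, by the variance bound following (6) and the convergence $\mu_{\theta_n}\to\mu_{\theta_0}$ in total variation.

By (7), (9), (19) and (20), $\mathcal A$ contains $e^{\mathrm i\xi_px}w_{\tau_p}$ for all $p\ge1$. Every $\xi\in[-\frac14,\frac14]$ is a limit point of $(\xi_p)$, and $w_{\tau_p}\to w_0$ uniformly. Hence $\mathcal A$ contains $e^{\mathrm i\xi x}w_0$ for all such $\xi$.

Suppose that $g\in L^2(\mu_{\theta_0})$ is orthogonal to these functions. The Fourier transform of $gw_0\nu_{\theta_0}$ is analytic in a strip, because $\nu_{\theta_0}$ decays exponentially, and it vanishes on an interval. Since $w_0>0$, it follows that $g=0$. Thus $\mathcal A$ contains every bounded continuous function.

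*Step 5: approximation of the score.* Given $z\in\mathbb R^d$ and $\delta>0$, choose $\psi$ with $\psi'\in C_c^\infty$ such that $D\psi$ is within $\delta$ of $z^\top v_{\theta_0}$ in $L^2(\mu_{\theta_0})$. Apply (21) to $g=-\mathcal L_{\theta_0}\psi$, and take the real parts of the forms.

Since $\mu_{\theta_0}(g)=0$, there are constants $c_n$ with $\limsup|c_n|\le C\delta$ such that $\Psi_n(\mathbf Y_i)-c_n\Delta Y_i^2$ has mean zero. This correction keeps $\operatorname{Bd}$ bounded, and by (7) its sum has variance at most $CTc_n^2$. Proposition 3.2 now provides $G_n\in\mathcal G_n$ with
$$\limsup T^{-1}\operatorname{Var}\Big(G_n-\int_0^Tg(X_t)\,dt\Big)\le C\delta^2.$$
Because $\mathcal L_{\theta_n}\psi\to-g$ uniformly, Itô's formula shows that $\int_0^Tg(X_t)\,dt-\int_0^TD\psi(X_t)\,dB_t$ has variance $o(T)$. Both $G_n$ and $S_n$ are centred, so
$$\limsup T^{-1}\|z^\top S_n-G_n\|_2^2\le C\delta^2.$$
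As $\delta$ is arbitrary, Lemma 2.2 gives $\mathcal E_n(\theta_n)\to0$. ∎

**Proof of Corollary 4.5.** For $f\in\mathcal C_\ell^{3/2}$ and $s\le1$, Lemma B.1 gives $\varrho(s)^4\le C(1+\ell(\sqrt s)^4/s)$. Hence $\Lambda_n$ is bounded if $\int_0^1\ell(r)^4r^{-1}dr<\infty$. In all cases, $\Lambda_n\le C(1+\log q_n)$. Since $\operatorname{rank}I_1\le2$, Theorem 4.2(b) applies to some $z$. This proves the necessity statements and the lower bound. Sufficiency is Theorem 4.4. ∎

**Proof of Proposition 5.1.** With probability arbitrarily close to one, $\tilde\theta_n$ belongs to a non-random set of boundedly many points within $O(T^{-1/2})$ of $\theta_0$. It therefore suffices to consider non-random sequences $\theta_n=\theta_0+O(T^{-1/2})$.

By Theorem 4.4 and Lemma 2.2, $J_n(\theta_n)\to I(\theta_0)$ and $T^{-1/2}(G_n^*-S_n)(\theta_n)\to0$ in $\mathbb P_{\theta_n}$-probability. The Kullback–Leibler divergence of $\mathbb P_{\theta_0}$ from $\mathbb P_{\theta_n}$ on $[0,T]$ is
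$$\mu_{\theta_0}\Big(\log\frac{\nu_{\theta_0}}{\nu_{\theta_n}}\Big)+\frac T2\,\mu_{\theta_0}\Big(\frac{[a(\cdot;\theta_n)-a(\cdot;\theta_0)]^2}{b^2}\Big)=O(1).$$
This implies contiguity, so the convergence also holds under $\mathbb P_{\theta_0}$. Under that law, the ergodic theorem and the continuity and growth of $\partial_\theta a$ give
$$T^{-1/2}S_n(\theta_n)=T^{-1/2}S_n(\theta_0)-I(\theta_0)\sqrt T(\theta_n-\theta_0)+o_{\mathbb P}(1).$$
Thus $\sqrt T(\hat\theta_n-\theta_0)=I(\theta_0)^{-1}T^{-1/2}S_n(\theta_0)+o_{\mathbb P}(1)$, and the martingale central limit theorem applies. ∎

## Appendix B: Moment expansions

Here $X_0=x$ and $0<s\le1$. The symbol $O(c_s)$ denotes a quantity each of whose $L^p$ norms is bounded by $Cc_s(1+|x|)^C$. The Burkholder–Davis–Gundy inequality gives
$$X_s-x=O(s^{1/2}),\qquad\dot X_s-1=O(s^{1/2}),\qquad\rho_s:=X_s-x-b(x)B_s=O(s).$$

**Lemma B.1.** *If $f\in\mathcal C_\ell^{3/2}$, then $P_sf(x)-f(x)=O\big(s+s^{3/4}\ell(\sqrt s)\big)$.*

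*Proof.* Divide the interval between $x$ and $x+y$ into pieces of length at most $\sqrt s$. This gives
$$|f(x+y)-f(x)-f'(x)y|\le C|y|\,(1+|y|/\sqrt s)\,s^{1/4}\ell(\sqrt s).$$
Take $y=X_s-x$ and use $\mathbb E_x(X_s-x)=O(s)$. ∎

**Lemma B.2.** *Suppose that $f'$ is bounded and Hölder continuous of order $1/2$. For $0\le u,w\le s$ we have $|DP_wf|\le C$ and*
$$DP_w(f^2)-2P_uf\,DP_wf=O(s^{3/4}).\tag{22}$$
*With $\tilde\Gamma_s(x)=s^{-1}\mathbb E\big(f(x+b(x)B_s)-f(x)\big)^2$, we also have*
$$\Gamma_s=\tilde\Gamma_s+O(s^{3/4})=(Df)^2+O(s^{1/4}).\tag{23}$$

*Proof.* The first bound follows from $(P_wf)'(x)=\mathbb E_x[f'(X_w)\dot X_w]$. The left side of (22), divided by $2b(x)$, equals
$$\mathbb E_x\big[(f(X_w)-P_uf(x))(f'(X_w)\dot X_w-f'(x))\big]+f'(x)\big(P_wf(x)-P_uf(x)\big).$$
The two factors in the expectation are $O(s^{1/2})$ and $O(s^{1/4})$. The last term is $O(s^{3/4})$ by Lemma B.1. This proves (22).

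For (23), use
$$f(x+b(x)B_s)-f(x)=Df(x)B_s+O(s^{3/4}),$$
$$f(X_s)-f(x+b(x)B_s)=f'(x)\rho_s+O(s^{5/4}).$$
The first expansion gives $\tilde\Gamma_s=(Df)^2+O(s^{1/4})$. Together they give
$$s(\Gamma_s-\tilde\Gamma_s)(x)=2b(x)f'(x)^2\,\mathbb E_x(B_s\rho_s)+O(s^{7/4}).$$
Finally, since $a$ is Lipschitz and $b$ has two bounded derivatives,
$$\mathbb E_x(B_s\rho_s)=\int_0^s\mathbb E_x\big[B_s(a(X_u)-a(x))\big]\,du+\int_0^s\big(P_ub(x)-b(x)\big)\,du=O(s^2).$$
This proves (23). ∎
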